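# When wireless queues suffer from motion: an analysis of workload tails for a link that moves with its interferers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wireless queue is served at a rate set by a planar Poisson field of moving, always active interferers. We ask how large its stationary workload $W$ is when the link itself moves as the interferers do. We assume i.i.d. light-tailed arrivals, block fading, monotone path loss, and a mean rate that is a decreasing Lipschitz function of the interference.

In the random direction model, a link with the same speed $v$ as the interferers has $\mathbb P(W>x)\sim C(vx)^{-k}$ at every stable arrival rate outside a discrete set. Here $k$ is the least number of extra interferers that overload the link when placed at the receiver. If $k=1$, which holds at all loads for singular path loss, the mean delay is infinite at every speed. At any other link speed $u$ the workload has an exponential moment, and for $k=1$ its mean diverges logarithmically as $u\to v$.

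For Brownian or random waypoint interferers, and a link that rests or diffuses, we prove $\log\mathbb P(W>x)\sim-\theta^*x/\log x$ throughout the stable regime. The constant $\theta^*$ is explicit and does not depend on the diffusivity of the link. Thus, of these three models, random direction motion gives a static link the lightest tail and a typical moving link the heaviest.

*Index Terms:* queues in random environments, mobility, stochastic geometry, heavy tails, large deviations.

## I. Introduction

Ramesan and Baccelli [1] introduced a queue whose service rate depends on the SINR of a link surrounded by moving Poisson interferers. They found that any positive speed gives the same stability condition. Their simulations rank straight-line motion first, random waypoint motion second and Brownian motion last.

Those simulations keep the link at rest. In a vehicular or ad hoc network, however, the link is one of the moving nodes. It is remarked in [1] that the stability argument survives motion of the receiver, provided relative velocities are almost surely non-zero. This leaves a natural question: *does a link that moves like everyone else enjoy the benefit of mobility that a static link does?* We show that it need not, by finding the tail of its workload in all three models.

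### A. Related Work

The closest work is [1], which examines delay tails by simulation only. Correlations of interference under mobility are computed in [2] and surveyed in [3]. Infinite mean *local* delay occurs in static networks [4], where a bad configuration lasts forever. We know of no earlier workload tail asymptotics for a queue among moving Poisson interferers.

In fluid queues with heavy-tailed input, overflow is caused by a minimal set of long sessions. Zwart, Borst and Mandjes [5] and Borst and Zwart [6] turned this principle into exact asymptotics, and it guides Section III. Their theorems concern additive input with prescribed heavy-tailed durations. Here the heavy tail is produced by the geometry, and the interferers act nonlinearly and at unbounded range.

The speed $t/\log t$ for planar occupation times is due to Cox and Griffeath [7]; see [8] for Brownian particles and [9] for the exclusion process. It also governs survival among moving traps [10], [11], where the diffusivity of the target does not affect the leading constant. The square-root cost in Section IV is the one known for occupation times of independent particles. Occupation times and survival events reduce to one-particle computations by the Poisson exponential formula, whereas cumulative service does not. We therefore need local equilibrium, in the sense of hydrodynamic limits [12], at speed $t/\log t$. We obtain it from an operator inequality, uniformly in the path of the link. The passage from finite horizons to the workload follows the scheme of Duffield and O'Connell [13].

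### B. Contributions

All results are under the assumptions of Section II.

For straight-line motion, Theorem III.1 gives exact power-law asymptotics when small relative velocities have polynomial probability, apart from a discrete set of arrival rates. For a typical random direction link this yields a threshold for finite mean delay that can lie far below the stability threshold (Corollary III.3). Theorem III.4 shows that the effect is a resonance between the two speeds.

For diffusive interferers and a resting or diffusing link, Theorem IV.1 gives the logarithmic tail asymptotics with the sharp constant. Section V compares the models and works out an example.

## II. Model

Interferer $j\ge1$ is at $x_j+X_j(t)$ at time $t\in\mathbb R$. The $x_j$ form a Poisson process of intensity $\Lambda$ on $\mathbb R^2$, and the displacements follow one of the models of [1].

*Random Direction (RD):* $X_j(t)=tv(\cos\vartheta_j,\sin\vartheta_j)$, with $v>0$ and independent uniform angles.

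*Random Waypoint (RWP):* as in RD, but the angles are redrawn every $\tau$ time units. The turning times are common to all interferers and have a uniform phase. We put $\sigma^2=v^2\tau/2$.

*Brownian Motion (BM):* the $X_j$ are independent Brownian motions with variance $\sigma^2>0$ per coordinate and unit time.

The receiver follows an independent path $X_0$ with $X_0(0)=0$. Its transmitter accompanies it at distance $R$. The relative positions $y_j(t)=x_j+X_j(t)-X_0(t)$ form a Poisson process $\Phi_t$ of intensity $\Lambda$. The interference is
$$I(t)=\sum_{j\ge1}F_j(\lfloor t\rfloor)\,l(|y_j(t)|).$$
The fades $F_j(n)$ are positive and i.i.d. with finite mean. The path loss $l:[0,\infty)\to[0,\infty]$ is continuous, non-increasing and not identically zero, with $\int_0^\infty r\min(1,l(r))\,dr<\infty$.

### A. Queueing model

The service rate is $s(t)=\phi(F_0(\lfloor t\rfloor),I(t))\ge0$, with i.i.d. signal fades $F_0(n)$. We assume that:

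- $\phi$ is non-increasing in its second argument, and $\mathbb E\phi(F_0,0)^2<\infty$;
- $f(z)=\mathbb E\phi(F_0,z)$ is Lipschitz and tends to $0$ as $z\to\infty$.

Write $\mathrm{SINR}=l(R)F_0/(I+\gamma)$. Under Rayleigh fading these assumptions cover $s=\mathbf 1[\mathrm{SINR}>T_0]$. When $\gamma>0$ they also cover the Shannon and truncated Shannon rates.

The arrivals $A(n)\ge0$ are i.i.d., with mean $\lambda>0$ and a finite exponential moment. Arrivals, signal fades, interferer fades and motions are mutually independent. With $V(n)=\int_n^{n+1}s(t)\,dt$, the workload obeys $W_{n+1}=(W_n+A(n)-V(n))^+$. By Loynes' construction [14] and time reversal, the stationary workload has the law of
$$W=\sup_{n\ge0}S_n,\qquad S_n=\sum_{i=0}^{n-1}(A(i)-V(i)).$$

Let $\Pi_a$ denote a Poisson process of intensity $a$. We use the following notation.

| Symbol | Meaning |
|---|---|
| $U(\Phi)$ | Mean of $s(t)$ over the fades when $\Phi_t=\Phi$ |
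| $J_t=\int_0^tU(\Phi_s)\,ds$ | Cumulative service, averaged over the fades |
| $m(a)=\mathbb EU(\Pi_a)$ | Mean rate at interferer density $a$ |
| $\mu(y_1,\dots,y_j)=\mathbb EU(\Pi_\Lambda+\sum_i\delta_{y_i})$ | Mean rate with $j$ extra interferers |
| $\lambda_j=\mu(0,\dots,0)$ | Its minimum over the $j$ positions |

The functions $m$ and $\mu$ are continuous, and both $m(a)$ and $\lambda_j$ decrease to $0$. We always assume the stability condition $\lambda<\lambda_0=m(\Lambda)$.

### B. Basic estimates

Put $b=f(0)$ and $q(y)=\min\{b,\ \mathrm{Lip}(f)\,\mathbb E[F_1]\,l(|y|)\}$. Then $0\le U\le b$ and
$$0\le U(\Phi)-U(\Phi+\Phi')\le\sum_{y\in\Phi'}q(y).\tag{1}$$
The function $q$ is bounded, integrable and radially non-increasing. Its integral along any line is therefore at most a finite constant $\bar q$.

Write $S_n=\lambda n-J_n+M_n$, and let $\mathcal G$ be generated by all the trajectories. Given $\mathcal G$, the increments of $M_n$ are independent and centred. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, there are constants $C,\zeta_0>0$ with
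$$\mathbb E[M_n^2\mid\mathcal G]\le Cn,\qquad \mathbb E[e^{\zeta M_n}\mid\mathcal G]\le e^{C\zeta^2n}\quad(0\le\zeta\le\zeta_0).\tag{2}$$
A Chernoff bound for the arrivals gives, for some $c>0$,
$$\mathbb P(W>x)\le e^{-cx}+\mathbb P\big(S_n>x\text{ for some }n\ge x/(2\lambda)\big).\tag{3}$$

We also use the Poisson Poincaré inequality and Wu's deviation inequality.

**Lemma II.1** ([15], [16]). *Let $Z$ be a bounded functional of a Poisson process with $\sigma$-finite intensity $\mathsf n$. Suppose that adding a point $z$ changes $Z$ by at most $h(z)$ in absolute value, where $h\le h_0$ and $\int h^2d\mathsf n\le\Sigma$. Then $\operatorname{Var}Z\le\Sigma$ and, for $r>0$,*
$$\mathbb P(|Z-\mathbb EZ|>r)\le2\,(1+h_0r/\Sigma)^{-r/(2h_0)}.$$

## III. Matching Speeds Create Heavy Tails

In this section the link has a fixed constant velocity, and the interferers have i.i.d. constant velocities. Let $\xi$ be the velocity of an interferer relative to the link. Suppose that, for some $\alpha>0$ and some non-zero locally finite measure $\nu$,
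$$x^\alpha\,\mathbb P(x\xi\in\cdot)\to\nu\quad\text{vaguely on }\mathbb R^2\text{ as }x\to\infty.\tag{4}$$
Then $\nu(cB)=c^\alpha\nu(B)$ for $c>0$, and there is a constant $c_0$ with
$$\mathbb P(|\xi|\le r)\le c_0r^\alpha\qquad(r>0).\tag{5}$$

For RD interferers and a link of speed $u$, isotropy lets us take $\xi=(v\cos\vartheta-u,\ v\sin\vartheta)$. If $u=v$, then (4) holds with $\alpha=1$, and $\nu$ is $1/(2\pi v)$ times length measure on the vertical axis.

For $y,w\in(\mathbb R^2)^k$ define
$$G(y,w)=\sup_{t\ge0}\int_0^t\big(\lambda-\mu(y+sw)\big)\,ds,\qquad \mathsf m(dy,dw)=\frac{\Lambda^k}{k!}\prod_{i=1}^kdy_i\,\nu(dw_i).$$
Thus $G$ is the fluid backlog produced by $k$ extra interferers with positions $y_i$ and velocities $w_i$.

**Theorem III.1.** *Assume (4), and let $\lambda_k<\lambda<\lambda_{k-1}$ for some $k\ge1$. Then*
$$\lim_{x\to\infty}x^{\alpha k}\,\mathbb P(W>x)=\mathsf m(G>1)\in(0,\infty).$$

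Given a horizon $T$ and a constant $H$, call an interferer an *escort* if its initial position and relative velocity satisfy $|y|\le H$ and $|\xi|\le H/T$. By (5), the number $N$ of escorts is Poisson with mean $O(T^{-\alpha})$. List them in random order and set
$$\bar S_n=\int_0^n\big(\lambda-\mu(y_1+t\xi_1,\dots,y_N+t\xi_N)\big)\,dt.$$
The next lemma says that everything except the escorts may be averaged out.

**Lemma III.2.** *Assume (5), and fix $\delta>0$ and $p\ge1$. For every sufficiently large $H$, and then all large $T$,*
$$\mathbb P\Big(\max_{n\le T}(S_n-\bar S_n)>\delta T\,\Big|\,\text{escorts}\Big)\le T^{-p},\qquad \mathbb P\Big(\max_{n\le T}|S_n-\bar S_n|>\delta T\,\Big|\,\text{escorts}\Big)\le\frac CT.$$
*The constants depend on the law of $\xi$ only through $c_0$ and $\alpha$.*

*Proof.* Condition on the escorts. The other pairs $(y,\xi)$ form an independent Poisson process. By (1), adding one pair changes $J_n$, for $n\le T$, by at most
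$$h(y,\xi)=\int_0^Tq(y+t\xi)\,dt\le\min(bT,\ \bar q/|\xi|).$$
Let $\beta=\min(\alpha,1)/2$, so that $\mathbb E|\xi|^{-\beta}\le C$ by (5). Since $\int h\,dy=T\|q\|_1$,
$$\Lambda\,\mathbb E\int h^2\,dy\le CT\,\mathbb E\min(bT,\ \bar q/|\xi|)\le CT^{2-\beta}.$$

Choose $\eta>0$ with $\beta\delta/(6\eta)>p+2$. If $h>\eta T$, then $T|\xi|<\bar q/\eta$, and the trajectory visits the bounded set $\{q>\eta\}$ by time $T$. For large $H$ such a pair is an escort. So $h\le\eta T$ for all other pairs. Lemma II.1 now shows that $J_n$ is within $\delta T/3$ of its conditional mean, except with probability $O(T^{-p-2})$.

Adding an independent copy of the escort process to the non-escorts restores a full Poisson system. That copy is empty with probability $1-O(T^{-\alpha})$. The conditional mean of $\lambda n-J_n$ is therefore $\bar S_n+O(T^{1-\alpha})$.

Take a union bound over $n\le T$. Finally, by (2), the event $\max_{n\le T}M_n>\delta T/3$ has exponentially small conditional probability. By Kolmogorov's inequality, the same event for $|M_n|$ has conditional probability $O(1/T)$. ∎

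*Proof of Theorem III.1.* Put $\epsilon=\lambda_{k-1}-\lambda$ and $p=\alpha k+1$.

*The constant.* By (1), $\lambda-\mu(z)\le-\epsilon+q(z_i)$ for every $i$. If $G(y,w)>1$, there is therefore a $t$ such that, for every $i$,
$$1+\epsilon t<\int_0^tq(y_i+sw_i)\,ds\le\bar q/|w_i|.$$
This bounds $|w_i|$ and $t|w_i|$. It also forces $y_i+sw_i$ to visit $\{q>\epsilon\}$ by time $t$. Hence $\{G>1\}$ is bounded and has finite measure.

Since $\lambda>\lambda_k$ and $\mu$ is continuous, this set contains a neighbourhood of the origin. Its measure is thus positive, by homogeneity of $\nu$. Moreover $G(y,cw)=G(y,w)/c$, so
$$\mathsf m(G>c)=c^{-\alpha k}\,\mathsf m(G>1).\tag{6}$$

*Long horizons.* If $N<k$, then $\bar S_n\le-\epsilon n$. Lemma III.2 with $\delta=\epsilon/2$ gives
$$\mathbb P(S_n>0\text{ for some }n\in[T/2,T])\le\mathbb P(N\ge k)+T^{-p}\le CT^{-\alpha k}.\tag{7}$$
Summing over dyadic horizons, and then using (3), we obtain
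$$\mathbb P\Big(\sup_{n\ge T}S_n>0\Big)\le CT^{-\alpha k},\qquad \mathbb P(W>x)\le Cx^{-\alpha k}.\tag{8}$$
These bounds use only (5) and $\lambda<\lambda_{k-1}$.

*Horizons of order $x$.* Fix $L\geq1$ and $\delta\in(0,1/2)$. Apply Lemma III.2 with $T=Lx$ and tolerance $\delta/L$. Take $H$ so large that the box $\{|y_i|\le H,\ |w_i|\le H/L\text{ for all }i\}$ contains $\{G>1\}$.

Let $E=\{\max_{n\le Lx}S_n>x\}$. The cases $N<k$ and $N>k$ contribute $O(x^{-p})$ and $O(x^{-\alpha(k+1)})$ to its probability. On $\{N=k\}$ put $w_i=x\xi_i$. Then
$$\max_{n\le Lx}\bar S_n=xG_L(y,w)+O(1),$$
where the continuous function $G_L$ is defined like $G$ but with $t\le L$.

By (4), the measures $x^{\alpha k}\,\mathbb P(N=k,\ (y,w)\in\cdot)$ converge weakly to the restriction of $\mathsf m$ to the box. Here we use that the boundary of the box is null, by homogeneity. Lemma III.2 gives
$$\mathsf m(G_L>1+2\delta)\le\liminf x^{\alpha k}\mathbb P(E)\le\limsup x^{\alpha k}\mathbb P(E)\le\mathsf m(G\ge1-2\delta).$$
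By (8), $0\le\mathbb P(W>x)-\mathbb P(E)\le C(Lx)^{-\alpha k}$, with $C$ independent of $L$. Let $\delta\to0$, using (6), and then let $L\to\infty$. ∎

**Corollary III.3.** *Let the link and the interferers all follow RD with speed $v$. If $\lambda<\lambda_1$, then $\mathbb EW<\infty$. If $\lambda_1<\lambda<\lambda_0$, then*
$$\mathbb P(W>x)\sim\frac{C_*}{vx},\qquad C_*=\frac\Lambda\pi\int_{\mathbb R^2}G(y,e)\,dy,$$
*where $e$ is any unit vector. In the latter case $\mathbb EW=\infty$ for every $v>0$.*

*Proof.* The first claim is (8) with $k=2$. For the second, take $k=1$ in Theorem III.1. The set $\{w\in\mathbb R:G(y,we)>1\}$ has length $G(y,e)+G(y,-e)$, and the two terms have the same integral. ∎

By Little's law, the mean delay is infinite whenever $\mathbb EW$ is. We next let the two speeds differ.

**Theorem III.4.** *Let the interferers follow RD with speed $v$, and let the link move in a straight line with speed $u\ge0$. If $u\ne v$, then $W$ has a finite exponential moment. If $\lambda_1<\lambda<\lambda_0$, then*
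$$\mathbb EW\sim\frac{C_*}{v}\log\frac1{|u-v|}\qquad\text{as }u\to v.$$

*Proof.* Let $d=|u-v|$, so that $|\xi|\ge d$. Lemma II.1 applies to $J_n$ with $h_0=\bar q/d$ and $\Sigma=Cn/d$. Since $\mathbb EJ_n=\lambda_0n$, this and (2) show that $\mathbb P(S_n>0)$ decays exponentially. The first claim follows from (3).

For the second claim, note that $|\xi|\ge v|\sin\vartheta|$. So (5) holds with $\alpha=1$, uniformly in $u$. We have three estimates.

- By (8), $\mathbb P(W>x)\le C/x$, uniformly in $u$.
- There are no escorts when $T>H/d$. Thus (7) with $p=2$, together with (3), gives $\mathbb P(W>x)\le Cx^{-2}$ for $x\ge C'/d$.
- If $x\to\infty$ and $xd\to0$, then (4) holds along this sequence with the same $\nu$ as for $u=v$. Since Lemma III.2 is uniform, the proof of Theorem III.1 gives $x\,\mathbb P(W>x)\to C_*/v$.

Put $\ell=\log(1/d)$. By the third estimate, the interval $[\ell,\ 1/(d\ell)]$ contributes $(C_*/v+o(1))\ell$ to $\int_0^\infty\mathbb P(W>x)\,dx$. By the first two, the rest contributes $O(\log\ell)$. ∎

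**Discussion.** An interferer whose heading is within about $1/T$ of that of the link can stay beside it for a time of order $T$. Raising the common speed shortens these encounters but does not change their exponent.

Spreading the speeds weakens the effect without removing it. Suppose that headings are uniform, and that speeds are independent of them with a density that is continuous and positive at $u>0$. Then (4) holds with $\alpha=2$. For $k=1$ the workload then has finite mean and infinite variance.

## IV. Diffusive Motion Narrowly Misses Exponential Tails

Under diffusive motion, the cost of a large backlog is that of raising the local density of interferers from $\Lambda$ to a level $a$ at which the link is overloaded.

**Theorem IV.1.** *Let the interferers follow BM or RWP. Let the link be at rest, or follow BM or RWP with any parameters of its own. For $0<\lambda<\lambda_0$,*
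$$\lim_{x\to\infty}\frac{\log x}{x}\log\mathbb P(W>x)=-\theta^*,\qquad \theta^*=2\pi\sigma^2\inf_{a:\,m(a)<\lambda}\frac{(\sqrt a-\sqrt\Lambda)^2}{\lambda-m(a)}\in(0,\infty).$$

The theorem follows from two estimates on cumulative service. In both, $X_0$ is deterministic and $t\to\infty$.

**Proposition IV.2.** *Let $\theta,\lambda'>0$ and $0<c<2\pi\sigma^2$ satisfy*
$$\theta(\lambda'-m(a))\le c(\sqrt a-\sqrt\Lambda)^2\quad\text{for all }a\ge0.\tag{9}$$
*If $\varepsilon\sim1/\log t$, then $\log\mathbb Ee^{\varepsilon\theta(\lambda't-J_t)}\le o(t/\log t)$, uniformly over all paths $X_0$.*

**Proposition IV.3.** *Let $a>\Lambda$ and $\delta>0$. Uniformly over paths with $|X_0|\le\log t$ on $[0,t]$,*
$$\log\mathbb P\big(J_t\le(m(a)+\delta)t\big)\ge-\big(2\pi\sigma^2(\sqrt a-\sqrt\Lambda)^2+o(1)\big)\frac t{\log t}.$$

*Proof of Theorem IV.1.* We have $0<\theta^*<\infty$ because $m$ is continuous, $m(\Lambda)>\lambda$ and $m(a)\to0$.

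Fix $0<\theta<\theta^*$ and $c\in(2\pi\sigma^2\theta/\theta^*,\ 2\pi\sigma^2)$. The function $c(\sqrt a-\sqrt\Lambda)^2-\theta(\lambda-m(a))$ is continuous, strictly positive and tends to infinity. So (9) holds for some $\lambda'>\lambda$. Proposition IV.2 and (2) then give $c_1>0$ such that, for large $n$,
$$\mathbb P(S_n>x)\le\exp\big(-(\theta x+c_1n)/\log n\big).$$
Insert this in (3). The terms with $n\le x\log^2x$ sum to at most $\exp(-(\theta+o(1))x/\log x)$, and the others to $O(e^{-x})$. Letting $\theta\uparrow\theta^*$ proves the upper bound.

For the lower bound, fix $a$ and $\delta>0$ with $\lambda-m(a)>3\delta$. Put $n=\lceil x/(\lambda-m(a)-3\delta)\rceil$.

The link stays within distance $\log n$ of the origin until time $n$ with probability at least $e^{-Cn/\log^2n}$. Indeed, cut time into blocks of length about $\log^2n$. By the invariance principle, a path that starts a block in the disc of half that radius has probability bounded below of staying in the full disc and ending in the smaller one.

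By (2), $\mathbb P(M_n\ge-\delta n\mid\mathcal G)\ge1/2$ for large $n$. If also $J_n\le(m(a)+\delta)n$, then $S_n>x$. Apply Proposition IV.3, let $\delta\to0$, and optimize over $a$. ∎

### A. The one-step kernel

Both propositions are unaffected by a bounded change of the time interval. They are also unaffected by a change of time unit, which multiplies $\theta$, $c$ and $\sigma^2$ by the same factor. After conditioning on the phase, we may thus assume that $t=n$ is an integer and that RWP interferers turn at integer times.

Let $X$ be a generic displacement, and put $P\psi(y)=\mathbb E\psi(y+X(1))$. The operator $P$ is self-adjoint. Its Fourier multiplier $\hat p(\omega)$ is $e^{-\sigma^2|\omega|^2/2}$ for BM, and the Bessel function of order zero at $v|\omega|$ for RWP. In both cases $|\hat p|^5$ is integrable, and
$$1-\hat p(\omega)^2\ge c_2\min(|\omega|^2,1),\qquad 1-\hat p(\omega)^2\sim\sigma^2|\omega|^2\quad(\omega\to0).\tag{10}$$
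Fourier inversion shows that, for $s'\ge s+7$ and given the path up to time $s$,
$$X(s')-X(s)\text{ has a density bounded by }C/(s'-s).\tag{11}$$

The chaos expansion identifies $L^2(\Pi_\Lambda)$ with the direct sum of the symmetric tensor powers of $L^2(\Lambda\,dy)$ [16]. For a contraction $K$, let $\Gamma(K)$ act as $K^{\otimes j}$ on the $j$th summand.

If $K$ is a symmetric sub-Markov kernel, then $\Gamma(K)$ is the transition operator of the following step [17]. Each point independently moves or dies according to $K$, and independent Poisson points are added to restore the intensity. This can be checked on the functionals $e^{-\Lambda\int\psi}\prod_y(1+\psi(y))$, which span a dense subspace and on which both operators replace $\psi$ by $K\psi$.

We take $K=(1-\kappa)P$ with $\kappa$ small. The following inequality supplies both local equilibrium and the sharp constant.

**Lemma IV.4.** *Let $c,\eta>0$ and $\rho>c/(4\pi\sigma^2)$. Let $Y$ be a bounded function of the points in a disc, with $\mathbb EY(\Pi_a)\le c(\sqrt a-\sqrt\Lambda)^2$ for all $a\ge0$. For small $\kappa$ and all $g\in L^2(\Pi_\Lambda)$,*
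$$\mathbb E[Yg^2]\le\rho\log(1/\kappa)\,\langle g,(1-\Gamma(K^2))g\rangle+\eta\|g\|^2.$$
*The threshold for $\kappa$ depends on $Y$ only through bounds on $\|Y\|_\infty$ and on the radius of the disc.*

The proof is in the Appendix.

### B. Proof of Proposition IV.2

Let $t_i=t_0+i$ and $b'=\theta(\lambda'+b)$. By Jensen's inequality it suffices to bound
$$\mathcal Z=\mathbb E\exp\Big(\varepsilon\sum_{i<n}\theta\big(\lambda'-U(\Phi_{t_i})\big)\Big)$$
uniformly in $t_0\in[0,1)$. For BM we shift time so that $t_0=0$. Fix $\delta>0$.

*Step 1: removing distant interferers.* Put $q_0=q\mathbf 1_{\{|y|>r_0\}}$, $Z=\sum_{i<n}\sum_{y\in\Phi_{t_i}}q_0(y)$ and $\zeta=2b'\varepsilon/\delta$. For large $n$ we have $e^{\zeta q_0}\le1+2\zeta q_0$.

Apply the Poisson exponential formula to the trajectories and expand the product over $i$. Sum over the time indices from the last to the second using (11), and integrate out the starting point for the first. This gives
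$$\log\mathbb Ee^{\zeta Z}\le\Lambda n\|q_0\|_1\sum_{j\ge1}(2\zeta)^j\big(6b+C\|q_0\|_1\log n\big)^{j-1}.$$
For a sufficiently large fixed $r_0$, the right side is at most $\zeta\delta n/2$ for all large $n$. Hence $\mathbb P(Z>\delta n)\le e^{-b'\varepsilon n}$. With $Y_i=\theta(\lambda'-U(\Phi_{t_i}\cap B(0,r_0)))$, inequality (1) yields
$$\mathcal Z\le e^{\varepsilon\theta\delta n}\,\mathbb Ee^{\varepsilon\sum Y_i}+1.\tag{12}$$

*Step 2: slow renewal of the population.* Let $\kappa=1/(n\log^2n)$. At each positive integer time, delete each interferer with probability $\kappa$, and add a Poisson process of intensity $\kappa\Lambda$. The resulting configurations $\Psi_i$, in the fixed frame, form a stationary Markov chain with transition operator $\Gamma(K)$. Let $Y_i'$ be the analogue of $Y_i$ for this system.

Let $N'$ count the original interferers that are within $r_0$ of the receiver at some $t_i$. It is Poisson with mean at most $\Lambda\pi r_0^2n$, so $\mathbb P(N'>Cn)\le e^{-n}$ for a suitable $C$.

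Given the original system, none of these interferers is deleted by time $n$ with probability $(1-\kappa)^{nN'}$. In that case $Y_i'\ge Y_i$ for all $i$. Therefore
$$\mathbb Ee^{\varepsilon\sum Y_i}\le e^{O(n/\log^2n)}\,\mathbb Ee^{\varepsilon\sum Y_i'}+1.\tag{13}$$

*Step 3: transfer operators.* Define $\mathcal T_ig=\mathbb E[e^{\varepsilon Y_i'}g(\Psi_{i+1})\mid\Psi_i]$. By the Markov property, $\mathbb Ee^{\varepsilon\sum Y_i'}\le\prod_{i<n}\|\mathcal T_i\|$.

The function $Y=\mathbb E[Y_i'\mid\Psi_i]$ depends only on the points in a disc about $X_0(t_i)$. Its radius is $r_0$ for BM and $r_0+v$ for RWP. By the displacement theorem and (1), $\mathbb EY(\Pi_a)\le\theta(\lambda'-m(a))$. So (9) lets us apply Lemma IV.4 with $\eta=\delta$ and some $\rho<1/2$.

Let $\|g\|=1$, $\bar g=\Gamma(K)g$ and $D=1-\|\bar g\|^2$. Then
$$\mathbb E\big(g(\Psi_{i+1})-\bar g(\Psi_i)\big)^2=D,\qquad \langle\bar g,(1-\Gamma(K^2))\bar g\rangle\le D.$$
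The second relation holds because $\Gamma(K)$ is a self-adjoint contraction with square $\Gamma(K^2)$. Expanding the exponential,
$$\begin{aligned}\|\mathcal T_ig\|^2&=1-D+2\varepsilon\,\mathbb E[\bar g(\Psi_i)\,Y_i'\,g(\Psi_{i+1})]+O(\varepsilon^2)\\&\le1-D+2\varepsilon\,\mathbb E[Y\bar g^2]+2\varepsilon b'\sqrt D+O(\varepsilon^2)\\&\le1-\big(1-2\rho\varepsilon\log(1/\kappa)\big)D+2\varepsilon b'\sqrt D+2\varepsilon\delta+O(\varepsilon^2).\end{aligned}$$
The factor $1-2\rho\varepsilon\log(1/\kappa)$ tends to $1-2\rho>0$. Maximizing over $D$ gives $\|\mathcal T_i\|\le1+\varepsilon\delta+O(\varepsilon^2)$.

With (12) and (13), this gives $\log\mathcal Z\le((1+\theta)\delta+o(1))\varepsilon n$. No estimate depended on $X_0$ or $t_0$, and $\delta$ is arbitrary. ∎

### C. Proof of Proposition IV.3

We use the standard entropy method [12]. Let $r_1=\log^2n$ and $r_2=\sqrt n/\log n$. Let $\varphi$ equal $\sqrt a$ on $B(0,r_1)$, equal $\sqrt\Lambda$ outside $B(0,r_2)$, and be the harmonic interpolation in between. Then
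$$\int|\nabla\varphi|^2=\frac{2\pi(\sqrt a-\sqrt\Lambda)^2}{\log(r_2/r_1)}\sim\frac{4\pi(\sqrt a-\sqrt\Lambda)^2}{\log n}.$$

Define a law $\mathbb Q$ on the trajectories up to time $n$ as follows. The initial points are Poisson with intensity $\varphi\,P\varphi$. An interferer located at $y$ at an integer time draws its next unit piece of path from the original law, reweighted by $\varphi(\text{endpoint})/P\varphi(y)$. By symmetry of $P$, the intensity is $\varphi\,P\varphi$ at every integer time.

*Entropy.* Since $\Lambda\le\varphi P\varphi\le a$, the initial relative entropy is at most $C\int(\varphi P\varphi-\Lambda)=O(r_2^2)$. By symmetry of $P$ again, each step adds
$$\begin{aligned}\int\varphi P\varphi\,\log\frac{\varphi}{P\varphi}&\le\int\varphi(\varphi-P\varphi)\\&=\frac12\,\mathbb E\int\big(\varphi(y+X(1))-\varphi(y)\big)^2dy\le\frac{\sigma^2}2\int|\nabla\varphi|^2.\end{aligned}$$
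Thus $\operatorname{Ent}(\mathbb Q|\mathbb P)\le(2\pi\sigma^2(\sqrt a-\sqrt\Lambda)^2+o(1))\,n/\log n$.

*Service under $\mathbb Q$.* Consider a block of $L\ge2$ steps, with $L$ fixed. Write $y_0,\dots,y_L$ for the positions of a path at its integer times. Relative to the original system with intensity $1$, the Poisson intensity of paths in the block has density
$$\varphi(y_0)\varphi(y_L)\prod_{j=1}^{L-1}\frac{\varphi(y_j)}{P\varphi(y_j)}.$$
This is at least $a$ on paths that stay in $B(0,r_1)$. So the $\mathbb Q$-system can be coupled to contain all such paths of an unweighted system of intensity $a$.

By (1), discarding the other paths of the unweighted system raises its mean rate by at most
$$a\int q(y)\,\mathbb P\Big(|y|+2\log n+2\max_{s\le L}|X(s)|\ge r_1\Big)\,dy=o(1).$$
In the full unweighted system, the integral of $U$ over the block has mean $Lm(a)$. By Lemma II.1 and (11), its variance is at most
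$$a\iint\mathbb E\,(q*q)\big(X(s)-X(s')-X_0(s)+X_0(s')\big)\,ds\,ds'\le CL\log L,$$
where both integrals run over the block.

Summing over blocks gives $\mathbb E_{\mathbb Q}(J_n-nm(a))^+\le n\big(C\sqrt{(\log L)/L}+o(1)\big)$. Since $L$ is arbitrary, the event $E=\{J_n\le(m(a)+\delta)n\}$ has $\mathbb Q(E)\to1$. The entropy inequality
$$\log\mathbb P(E)\ge-\frac{\operatorname{Ent}(\mathbb Q|\mathbb P)+\log2}{\mathbb Q(E)}$$
completes the proof. ∎

## V. Comparison of Mobility Models

For $\lambda_k<\lambda<\lambda_{k-1}$, Theorems III.1, III.4 and IV.1 give the following behaviour of $\mathbb P(W>x)$.

| Interferers | Link at rest | Link moving like the interferers |
|---|---|---|
| RD | $O(e^{-cx})$ | $\sim C(vx)^{-k}$ |
| RWP or BM | $e^{-(\theta^*+o(1))x/\log x}$ | $e^{-(\theta^*+o(1))x/\log x}$ |

For a static link RD has the lightest tail, in line with the simulations of [1]. For a typical moving link it has the heaviest. When $k=1$, arbitrarily slow Brownian motion gives finite moments of all orders, while arbitrarily fast RD motion gives an infinite mean.

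The case $k=1$ is a common one. If $l(0)=\infty$, as for $l(r)=r^{-4}$, then $\lambda_1=0$ and it covers every stable load.

For a bounded example, take unit-mean Rayleigh fades and $s=\mathbf 1[\mathrm{SINR}>T_0]$. Then
$$U(\Phi)=e^{-T_0\gamma/l(R)}\prod_{y\in\Phi}\Big(1+\frac{T_0\,l(|y|)}{l(R)}\Big)^{-1},\qquad \lambda_j=\lambda_0\Big(1+\frac{T_0\,l(0)}{l(R)}\Big)^{-j}.$$
The heavy-traffic study in [1] uses this rate with $R=0.3$, $T_0=8$ and $l(r)=(1+r)^{-4}$. These values give $\lambda_0/\lambda_1\approx23.85$. A typical RD link therefore has infinite mean delay at every stable load $\lambda/\lambda_0\ge0.042$, whatever the speed and the density.

## VI. Conclusion

The three mobility models share a stability threshold, but their workload tails are of different kinds. Under straight-line motion, a few interferers can keep pace with a moving link, which produces a power law. Under diffusive motion, the tail is governed by the cost of holding a crowd of interferers near the link. Its constant is computed from the diffusivity of the interferers and the static mean rate $m(a)$.

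Two refinements remain open. At the exceptional rates $\lambda=\lambda_j$ we have given only the upper bound (8), and in the diffusive case our asymptotics are logarithmic.

## Appendix: Proof of Lemma IV.4

Let $Y$ depend on the points in the disc $B_0$, with $|Y|\le b'$. Fix $c'\in(c,4\pi\sigma^2\rho)$, a large disc $B\supset B_0$ and a large constant $L$. Put $\ell=\rho\log(1/\kappa)$.

Let $P_0$ be the orthogonal projection onto multiples of $\mathbf 1_B$. Let $P_1$ be the orthogonal projection onto functions supported in $B$ with mean zero. Set
$$H=\frac{c'}{|B|}P_0+LP_1.$$

*Step 1: one particle.* We claim that $H\le\ell(1-K^2)$ for small $\kappa$. Work in $L^2(dy)$, and write $\mathcal E(\psi)=\langle\psi,(1-K^2)\psi\rangle$ and $\chi=\mathbf 1_B/|B|$. By (10),
$$\langle\chi,(1-K^2)^{-1}\chi\rangle=\frac1{4\pi^2}\int\frac{|\hat\chi(\omega)|^2\,d\omega}{1-(1-\kappa)^2\hat p(\omega)^2}\sim\frac{\log(1/\kappa)}{4\pi\sigma^2}.$$
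The Cauchy–Schwarz inequality therefore gives
$$\frac{\|P_0\psi\|^2}{|B|}=\langle\psi,\chi\rangle^2\le(1+o(1))\frac{\log(1/\kappa)}{4\pi\sigma^2}\,\mathcal E(\psi).$$

Next split $\psi=\psi_{\rm lo}+\psi_{\rm hi}$ at frequency $|\omega|=1$. The Poincaré inequality on $B$ and (10) give
$$\|P_1\psi\|\le C_B\|\nabla\psi_{\rm lo}\|+\|\psi_{\rm hi}\|\le C_B'\,\mathcal E(\psi)^{1/2},$$
with constants independent of $\kappa$. Since $c'<4\pi\sigma^2\rho$, these two bounds prove the claim.

*Step 2: many particles.* Step 1 gives $0\le K^2\le1-H/\ell\le e^{-H/\ell}$. Tensor powers preserve the order between positive operators, so
$$\Gamma(K^2)\le e^{-\mathcal H/\ell},\qquad \mathcal H=\frac{c'}{|B|}\mathcal N_0+L\mathcal N_1.$$
Here $\mathcal N_i$ acts on each tensor power as the sum of $P_i$ over the coordinates. The two operators $\mathcal N_i$ commute and have non-negative integer spectrum.

Let $g_0$ be the spectral projection of $g$ on $\{\mathcal H<L\}$, and put $g_1=g-g_0$. Then $\mathcal N_1g_0=0$. For large $\ell$ we have $\ell(1-e^{-z/\ell})\ge(c/c')\min(z,L)$ for all $z\ge0$. Hence
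$$\ell\,\langle g,(1-\Gamma(K^2))g\rangle\ge\frac c{|B|}\langle g_0,\mathcal N_0g_0\rangle+\frac{cL}{c'}\|g_1\|^2.\tag{14}$$

The kernel of $\mathcal N_1$ is the range of $\Gamma(1-P_1)$. This operator resamples the positions of the points in $B$ uniformly. So $g_0$ depends only on the number $N$ of points in $B$ and on the configuration outside $B$. We suppress the latter in the notation.

*Step 3: the particle count.* Adding a point acts as the annihilation operator of the chaos expansion [16]. Therefore
$$\frac{\langle g_0,\mathcal N_0g_0\rangle}{|B|}=\Lambda\,\mathbb E\big(g_0(N+1)-g_0(N)\big)^2=\mathbb E\sum_{j\ge0}\big(\sqrt{a_{j+1}}\,u_{j+1}-\sqrt\Lambda\,u_j\big)^2,$$
where $a_j=j/|B|$ and $u_j=g_0(j)\sqrt{\mathbb P(N=j)}$. All sums here converge absolutely: $\mathcal N_0$ is bounded on $\{\mathcal H<L\}$, so $g_0$ is a polynomial in $N$.

Expand the squares, and use $2u_ju_{j+1}\le u_j^2+u_{j+1}^2$ and $\sqrt{a_{j+1}}\le\sqrt{a_j}+|B|^{-1/2}$. We obtain
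$$\frac{\langle g_0,\mathcal N_0g_0\rangle}{|B|}\ge\mathbb E\big[(\sqrt{a_N}-\sqrt\Lambda)^2g_0^2\big]-\sqrt{\Lambda/|B|}\;\|g_0\|^2.\tag{15}$$

Given $N=j$, the number of points in $B_0$ is binomial with success probability $|B_0|/|B|$. A binomial law is within its success probability, in total variation, of the Poisson law with the same mean [18]. Thus, for every $j$,
$$\mathbb E[Y\mid N=j]\le\mathbb EY(\Pi_{a_j})+\frac{2b'|B_0|}{|B|}\le c(\sqrt{a_j}-\sqrt\Lambda)^2+\frac{2b'|B_0|}{|B|}.\tag{16}$$
Finally,
$$\mathbb E[Yg^2]-\mathbb E[Yg_0^2]\le2b'\|g_1\|\,\|g\|\le\frac{cL}{c'}\|g_1\|^2+\frac{c'b'^2}{cL}\|g\|^2.\tag{17}$$

Combining (14)–(17) gives
$$\mathbb E[Yg^2]\le\ell\,\langle g,(1-\Gamma(K^2))g\rangle+\left(c\sqrt{\frac\Lambda{|B|}}+\frac{2b'|B_0|}{|B|}+\frac{c'b'^2}{cL}\right)\|g\|^2.$$
Choose $B$ and $L$ so that the last bracket is at most $\eta$, and then take $\kappa$ small. ∎
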